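# Estimating Fold Changes from Partially Observed Outcomes with Arbitrarily Many Categories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequencing studies measure many microbial taxa in comparatively few samples, and only up to unknown sample-specific and taxon-specific factors. Clausen, Teichman and Willis proposed a Firth-penalized estimator of centered log fold changes for such data, and proved it asymptotically normal for bounded outcomes and a fixed number of categories $J$. We remove both restrictions. We prove a finite-sample linear expansion and a Berry–Esseen bound whose constants do not depend on $J$. Both hold at every stationary point of the penalized likelihood, under finite variances and arbitrary dependence between categories. With third moments and mean counts bounded below, the normal approximation has error $O(n^{-1/2})$ for every $J$. For overdispersed counts and smoothed median centering, the nonlinear error is negligible when each category's expected total count is of larger order than $\sqrt n$, and we show that this threshold is sharp. We also obtain bootstrap intervals with no restriction on $J$, and simultaneous Wald intervals for exponentially large $J$.

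## 1 Introduction

Surveys of microbial communities often record more taxa than samples. The taxa range from ubiquitous to almost undetectable, and their abundances are strongly dependent. In this paper we ask whether fold changes in mean abundance can still be estimated with approximately normal errors in this setting.

Clausen, Teichman and Willis (2024), henceforth CTW, introduced a log-linear mean model with unknown sample and category effects, which they fit by a Firth-penalized multinomial quasi-likelihood. Their main result (their Theorem 3) gives consistency and asymptotic normality of the centered log fold changes. It assumes a fixed number of categories $J$, bounded i.i.d. data and a compact parameter set. Their application, however, has $J=845$ taxa and $n=566$ samples. We prove a normal approximation for the same estimator in which $J$ is unrestricted, and we identify the degree of sparsity at which it fails.

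The closest earlier results also hold $J$ fixed. They include the distribution-free theory of the fixed effects Poisson estimator (Wooldridge, 1999), the compositional quasi-likelihood of Firth and Sammut (2023), and the nonparametric fold change estimators of Hopkins et al. (2025). Fan et al. (2024) study multinomial regression with a large but fixed number of categories, and leave the diverging case open. General theory for growing parameter dimension (Portnoy, 1988; He and Shao, 2000) requires far fewer parameters than samples. Two-way fixed effects theory (Fernández-Val and Weidner, 2016) takes the two dimensions to be comparable and the dependence to be weak. Bhattacharjee et al. (2026) allow many more taxa than samples, but test differences in mean composition rather than fold changes. We know of no earlier distributional result for the CTW estimator with diverging $J$.

Two difficulties arise when $J$ is unrestricted. Some categories will be estimated badly, so the proof cannot begin from consistency of the whole parameter. In addition, the penalty adds a total pseudocount proportional to $J$, and the penalized criterion need not be concave. We show that badly estimated categories affect the others only through their total mass, and we bound the pseudocount that any one category can receive.

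Section 2 states the model and Section 3 describes the estimator. Section 4 contains the main results, Section 5 treats confidence intervals, and Section 6 discusses limitations. All proofs are in the Supporting Information (SI; Sections 7 and 8).

## 2 Model

### 2.1 Motivation

Let $W_{ij}$ be the true concentration of taxon $j$ in sample $i$, with a mean that is log-linear in the covariates. Sequencing yields $Y_{ij}\ge0$, whose mean is that of $W_{ij}$ multiplied by an unknown sample factor and an unknown detection efficiency for the taxon. The efficiencies are absorbed into the intercepts. Since abundances and efficiencies vary over orders of magnitude, we leave the intercepts unrestricted.

### 2.2 Model statement and parameter identifiability

Let $n,J\ge2$, and let $X_1,\dots,X_n\in\mathbb R^p$ be fixed vectors with first coordinate 1. The model of CTW is

$$\mu_{ij}:=\mathbb EY_{ij}=\exp(z_i+X_i^T\beta^j).\tag{1}$$

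The matrix $\beta\in\mathbb R^{p\times J}$ has columns $\beta^j$ and rows $\beta_0,\dots,\beta_{p-1}$, where $\beta_0$ contains the intercepts. Random covariates are handled by conditioning on them. A random sample effect $Z_i$ is covered by taking $z_i=\log\mathbb E[e^{Z_i}\mid X_i]$.

The columns of $\beta$ are identified only up to a common shift (CTW, Lemma 1). We therefore fix $k\ge1$ and study

$$\gamma_j=\beta_{kj}-g(\beta_k).$$

Given a probability vector $\nu$ on the categories and $\tau>0$, the center $g(b)$ is the unique solution of

$$\sum_l\nu_l\,\psi\{b_l-g(b)\}=0,\qquad\psi(x)=\frac{x}{\sqrt{1+(x/\tau)^2}}.$$

Uniform $\nu$ gives the pseudo-Huber smoothed median, which is the default of CTW. A point mass gives centering by a reference category.

Write $N_i=\sum_jY_{ij}$, $m_i=\mathbb EN_i$, $M=\sum_im_i$ and $\mu_j=\sum_i\mu_{ij}$. Put

$$w_i=m_i/M,\qquad\pi_j=\mu_j/M,\qquad p_{ij}=\mu_{ij}/m_i,\qquad r_{ij}=p_{ij}/\pi_j.$$

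We use $|\cdot|$ for Euclidean and Frobenius norms and for cardinality. For a set $G$ of categories we write $\pi(G)=\sum_{j\in G}\pi_j$, and similarly for other probability vectors.

## 3 Estimation

For $b\in\mathbb R^{p\times J}$, let $p_i(b)$ be the probability vector with $p_{ij}(b)\propto\exp(X_i^Tb^j)$, and let $f_{ij}(b)=\{e_j-p_i(b)\}\otimes X_i$. The penalized log likelihood is

$$l^{\rm penalized}(b)=\sum_{i,j}Y_{ij}\log p_{ij}(b)+\tfrac12\log\det I(b),\qquad I(b)=\sum_{i,j}N_ip_{ij}(b)f_{ij}(b)f_{ij}(b)^T,$$

where $I(b)$ acts on $\mathcal V=\mathbf 1_J^\perp\otimes\mathbb R^p$. The reference category coordinates used by CTW change this criterion only by a constant.

Throughout, $\hat\beta$ is **any** measurable choice of stationary point of $l^{\rm penalized}$, and $\hat\gamma_j=\hat\beta_{kj}-g(\hat\beta_k)$. This covers both the global maximizer and any local one. If $\{X_i:N_i>0\}$ does not span $\mathbb R^p$, then $I(b)$ is singular and $\hat\beta$ may be defined arbitrarily.

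Write $\hat p_{ij}=p_{ij}(\hat\beta)$ and $a_{ij}=N_i\hat p_{ij}f_{ij}(\hat\beta)^TI(\hat\beta)^{-1}f_{ij}(\hat\beta)$. A subscript $+$ denotes summation over that index. The first lemma records two familiar properties of the penalty (Firth, 1993; Kosmidis and Firth, 2011, 2021).

**Lemma 1.** *Suppose $\{X_i:N_i>0\}$ spans $\mathbb R^p$. Then $l^{\rm penalized}$ has a maximizer. At any stationary point, $\sum_{i,j}a_{ij}=p(J-1)$, and with $\tilde N_i=N_i+a_{i+}/2$,*

$$\sum_iX_i\tilde N_i\hat p_{ij}=\sum_iX_i(Y_{ij}+a_{ij}/2)\qquad\text{for all }j.\tag{2}$$

The total pseudocount can far exceed the observed count of the category of interest. The next lemma limits how much of it that category receives.

**Lemma 2.** *In the setting of Lemma 1, let $q$ be any probability vector on the categories, and let $\rho_{ij}=\hat p_{ij}\max_l(q_l/\hat p_{il})$. Then*

$$a_{+j}\le p+\sum_i(1\wedge\rho_{ij})(1\wedge a_{i+}).$$

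## 4 Asymptotic properties

We first linearize the estimator, then treat centering and normality, and finally show where normality fails. Fix $K\ge1$. The positive constants $C$ and $c$ depend only on $(p,K,\tau)$ and may change between occurrences.

**Assumption 1.** The rows $Y_1,\dots,Y_n$ are independent and nonnegative, have finite variances, and satisfy (1).

**Assumption 2.** We have $|X_i|\le K$ and $\sum_iw_iX_iX_i^T\succeq K^{-1}\mathrm{Id}$. Each of the rows $\beta_1,\dots,\beta_{p-1}$ has range at most $K$.

**Assumption 3.** For every $i$, $\Pr\{N_i\ge M/(Kn)\}\ge1/K$.

Dependence within a row is unrestricted. Assumption 3 says that no sample is almost always much shallower than the average. By the Paley–Zygmund inequality it holds, with a larger $K$, if $nw_i\ge1/K$ and $\mathbb EN_i^2\le Km_i^2$.

Our bounds are expressed through

$$v_j=\frac{\operatorname{Var}(Y_{+j})}{\mu_j^2}+\frac1{\mu_j},\qquad\bar v=\sum_j\pi_jv_j,\qquad\kappa=\min\{J,\ n\bar v+\log n\}.$$

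Here $v_j$ measures the relative noise in category $j$, and $\bar v$ is its abundance-weighted average.

Let $\mathcal H=\{\theta\in(\mathbb R^p)^J:\sum_j\pi_j\theta_j=0\}$. Define normalized scores and an information operator by

$$s_{ij}=\frac{X_i(Y_{ij}-N_ip_{ij})}{\mu_j},\qquad(H\theta)_j=\sum_iw_ir_{ij}X_iX_i^T\Big(\theta_j-\sum_lp_{il}\theta_l\Big).$$

Each $s^{(i)}=(s_{ij})_j$ lies in $\mathcal H$, and $H$ is invertible on $\mathcal H$ by Lemma 3 in the SI. Set $L^{(i)}=H^{-1}s^{(i)}$ and $L=\sum_iL^{(i)}$. The summands are independent and have mean zero.

**Theorem 1.** *Under Assumptions 1–3 there is a random $\alpha\in\mathbb R^p$ such that, for every $j$ and $0<t\le1$,*

$$\Pr\big(|\hat\beta^j-\beta^j-\alpha-L_j|>t\big)\le C\Big(\frac{v_j+\bar v}{t}+\frac{\kappa}{\mu_j}\Big),\qquad\mathbb E|L_j|^2\le C(v_j+\bar v).$$

*Assumption 3 may be dropped if $\kappa$ is replaced by $J$.*

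For bounded i.i.d. data and fixed $J$, the remainder is $O_p(1/n)$. The central limit theorem and the delta method then recover Theorem 3 of CTW for every smooth centering function.

For growing $J$ the delta method is no longer enough, because $g$ may involve badly estimated categories. Fix $j$, and let $\mathcal S$ be any deterministic set of categories containing $j$. This set is used only in the analysis, where it lets us set very rare categories aside. Define

$$\omega_l=\frac{\nu_l\psi'(\gamma_l)}{\sum_{l'}\nu_{l'}\psi'(\gamma_{l'})},\qquad\zeta_{ij}=\Big[L^{(i)}_j-\sum_{l\in\mathcal S}\omega_lL^{(i)}_l\Big]_k,\qquad\sigma_j^2=\sum_i\mathbb E\zeta_{ij}^2,$$

where $[\cdot]_k$ is the coordinate belonging to covariate $k$. When $\sigma_j>0$, put

$$\Lambda=\sum_i\mathbb E\Big[\frac{\zeta_{ij}^2}{\sigma_j^2}\Big(1\wedge\frac{|\zeta_{ij}|}{\sigma_j}\Big)\Big],\qquad R=v_j+\bar v+\sum_{l\in\mathcal S}\nu_lv_l+\nu(\mathcal S^c).$$

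The condition $\Lambda\to0$ is Lindeberg's condition for the linear term. Our main result is the following.

**Theorem 2.** *Under Assumptions 1–3, if $\sigma_j>0$, then for all $n$ and $J$,*

$$\sup_t\Big|\Pr\Big(\frac{\hat\gamma_j-\gamma_j}{\sigma_j}\le t\Big)-\Phi(t)\Big|\le C\Big(\Lambda+\frac R{\sigma_j}+\frac{\kappa}{\min_{l\in\mathcal S}\mu_l}\Big).\tag{3}$$

To interpret the bound, consider the condition

$$w_i\le K/n,\qquad\operatorname{Var}(Y_{il})\le K(\mu_{il}+\mu_{il}^2)\qquad\text{for all }i,l.\tag{4}$$

The variance bound covers Poisson, negative binomial and zero-inflated negative binomial margins, provided the dispersion is bounded and the zero-inflation probability stays away from one.

**Corollary 1.** *Let $\mathcal S$ contain all categories, and let $\mu_{\min}=\min_l\mu_l$. Suppose Assumptions 1–3 and (4) hold, and $n\sigma_j^2\ge1/K$. Then the left side of (3) is at most*

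$$C\big(\Lambda+n^{-1/2}+\sqrt n/\mu_{\min}\big).$$

*If also $\mu_{\min}\ge n/K$ and $\mathbb EY_{il}^3\le K\mu_{il}^3$ for all $i,l$, it is at most $Cn^{-1/2}$, whatever the value of $J$.*

Uniform consistency need not hold here. For example, with independent Poisson(1) entries and $J\ge e^{2n}$, some categories are never observed, with probability tending to one. The $n^{-1/2}$ bound still applies to each prespecified category.

***Example 1:*** *Center by a reference category $j'$ and take $\mathcal S=\{j,j'\}$. Suppose (4) holds, $\mu_j,\mu_{j'}\ge n/K$ and $n\sigma_j^2\ge1/K$. Then $\bar v\le C(1/n+J/M)$, and (3) is at most $C(\Lambda+n^{-1/2}+\sqrt nJ/M)$. The other categories may be arbitrarily rare, provided $J$ is of smaller order than $\sqrt n$ times the mean depth $M/n$.*

***Example 2:*** *The target may itself be rare. Suppose (4) holds, $J\le KM/n$, and $\nu$ is supported on categories with $\mu_l\ge n/K$. Let $\mathcal S$ consist of $j$ and this support. If $\mu_j\le n$ and $\mu_j\sigma_j^2\ge1/K$, then (3) is at most $C\{\Lambda+\mu_j^{-1/2}+(\log n)/\mu_j\}$.*

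The last result of this section shows that the requirement $\mu_{\min}/\sqrt n\to\infty$ in Corollary 1 cannot be weakened. This is so even for independent counts with no covariate effect in any category.

**Theorem 3.** *Let $n\to\infty$ through multiples of 3, with $J\ge n$, $\lambda\le n$ and $\lambda\to\infty$. Let $X_i=(1,x_i)^T$, where $x_i=1$ in $n/3$ samples and $x_i=0$ otherwise. Take independent entries with $Y_{i1}/2\sim\mathrm{Poisson}(1/2)$ and $Y_{il}/2\sim\mathrm{Poisson}\{\lambda/(2n)\}$ for $l\ge2$. Let $\nu$ be uniform and $j=k=1$.*

*Then the conditions of the first bound in Corollary 1 hold, with $\gamma_1=0$, $\mu_{\min}=\lambda$, $n\sigma_1^2\to9$ and $\Lambda\to0$. If $\sqrt n/\lambda\to b<\infty$, then*

$$\hat\gamma_1/\sigma_1\overset{\mathcal D}{\longrightarrow}\mathcal N(b/4,1).$$

*If $\sqrt n/\lambda\to\infty$, then $\hat\gamma_1/\sigma_1\to\infty$ in probability.*

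## 5 Inference

The scale $\sigma_j$ is unknown, but a weighted bootstrap (Rubin, 1981; Jin et al., 2001) avoids estimating it. Draw independent standard exponential weights $\Gamma_1,\dots,\Gamma_n$, independently of the data, and let $\hat\gamma_j^*$ be the estimator computed from the rows $\Gamma_iY_i$. Limits in this section are taken with $(p,K,\tau)$ fixed.

**Theorem 4.** *Suppose Assumptions 1–3 hold, $w_i\le K/n$, $n\sigma_j\to\infty$, and the right side of (3) tends to zero. Then*

$$\sup_t\big|\Pr(\hat\gamma_j^*-\hat\gamma_j\le t\mid Y)-\Pr(\hat\gamma_j-\gamma_j\le t)\big|\xrightarrow{\rm p}0.$$

Bootstrap intervals therefore have asymptotically correct coverage with no separate condition on $J$. For simultaneous statements we use lighter tails.

**Assumption 4.** For all $i$ and $l$, we have $1/K\le nw_i\le K$, $\mu_l\ge n/K$ and $\mathbb E\exp\{Y_{il}/(K\mu_{il})\}\le2$.

Let $\mathcal S$ contain all categories. Let $\hat\Sigma=\hat FI(\hat\beta)^{-1}\hat DI(\hat\beta)^{-1}\hat F^T$ be the usual sandwich covariance of $(\hat\gamma_j)_j$, with diagonal entries $\hat\sigma_j^2$. Here $\hat F$ is the derivative of $(\gamma_j)_j$ and $\hat D$ is the sum of the outer products of the unpenalized sample scores, both evaluated at $\hat\beta$.

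**Theorem 5.** *Suppose Assumptions 1, 2 and 4 hold, and write $\ell=\log(nJ)$.*

*(a) If $\ell=o(n)$, then $\max_j|\hat\gamma_j-\gamma_j|=O_p(\sqrt{\ell/n})$.*

*(b) Suppose $\ell^5=o(n)$, and let $\mathcal J$ be a nonempty set of categories with $n\sigma_j^2\ge1/K$. Fix $Q\in(0,1)$. Let $\hat c$ be the conditional $Q$-quantile of $\max_{j\in\mathcal J}|Z_j|/\hat\sigma_j$, where $Z\sim\mathcal N(0,\hat\Sigma)$. Then*

$$\Pr\big(|\hat\gamma_j-\gamma_j|\le\hat c\,\hat\sigma_j\text{ for all }j\in\mathcal J\big)\to Q.$$

Taking $\mathcal J=\{j\}$ shows that the robust Wald test of CTW is asymptotically valid in this regime.

## 6 Discussion

We have shown that the accuracy of the normal approximation for the CTW estimator is governed by how well the categories are observed on average, and not by how many there are. The results need no change to the estimator, no model for dependence between taxa, and no guarantee that the optimizer has found a global maximum. They also bear on the choice of centering. Rare taxa can shift the smoothed median enough to make an abundant null taxon appear significant (Theorem 3). Centering on prespecified, well observed taxa leaves rare taxa to enter (3) only through $\bar v$.

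Several limitations remain. The number of covariates is fixed and the slopes are bounded. Theorem 2 uses the boundedness of $\psi$, so it does not cover mean centering with growing $J$. Theorem 3 proves that the $\sqrt n$ threshold is sharp, but not that each term of (3) is separately necessary. Finally, we have not analyzed the robust score test of CTW, which requires a constrained fit.

## 7 SI: Proofs of estimation and asymptotic results

### 7.1 The penalty

**Proof of Lemma 1.** Identify $b$ with its stacked columns. By shift invariance we may take $b\in\mathcal V$. The unpenalized criterion is nonpositive and the trace of $I(b)$ is bounded in $b$. Since $x\log^2x\le1$ on $(0,1]$,

$$b^TI(b)b=\sum_iN_i\operatorname{Var}_{j\sim p_i(b)}\{\log p_{ij}(b)\}\le J\sum_iN_i.$$

The smallest eigenvalue of $I(b)$ therefore tends to zero as $|b|\to\infty$. So $l^{\rm penalized}\to-\infty$, and a maximizer exists.

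In a direction $d$ we have $\partial_dp_{ij}=p_{ij}f_{ij}^Td$. The derivative $\partial_df_{ij}$ does not depend on $j$, and $\sum_jp_{ij}f_{ij}=0$. Hence $\partial_dI=\sum_{i,j}N_ip_{ij}(f_{ij}^Td)f_{ij}f_{ij}^T$. Stationarity thus reads $\sum_{i,j}(Y_{ij}+a_{ij}/2)f_{ij}=0$, whose $j$th block is (2). Finally, $\sum_{i,j}a_{ij}=\operatorname{tr}(I^{-1}I)=p(J-1)$. ∎

**Proof of Lemma 2.** Evaluate everything at $\hat\beta$ and put $\phi_{il}=(N_i\hat p_{il})^{1/2}I^{-1/2}f_{il}$. Then $\sum_{i,l}\phi_{il}\phi_{il}^T$ is the identity on $\mathcal V$, and $a_{il}=|\phi_{il}|^2$. For each $i$, the matrix with columns $\phi_{i1},\dots,\phi_{iJ}$ therefore has squared operator norm at most $1\wedge a_{i+}$.

Let $\Pi$ be the orthogonal projection onto $I^{-1/2}\{(e_j-q)\otimes\mathbb R^p\}$. It has rank at most $p$, so $\sum_i|\Pi\phi_{ij}|^2\le p$. Since $f_{ij}=(e_j-q)\otimes X_i+\sum_lq_lf_{il}$,

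$$(\mathrm{Id}-\Pi)\phi_{ij}=(\mathrm{Id}-\Pi)\sum_lq_l(\hat p_{ij}/\hat p_{il})^{1/2}\phi_{il}.$$

The squared coefficients on the right sum to at most $\rho_{ij}$. Hence $|(\mathrm{Id}-\Pi)\phi_{ij}|^2\le\rho_{ij}(1\wedge a_{i+})$. The same quantity is also at most $a_{ij}\le1\wedge a_{i+}$. Summing over $i$ proves the lemma. ∎

### 7.2 An inverse function theorem with constants free of $J$

Let $q$ and $q_i=(q_{ij})_{j\in G}$, $i\le n$, be positive probability vectors on a finite set $G$, and let $u_i\ge0$. We write $q_j$ for the entries of $q$. Suppose that for some $K'$,

$$\frac1{K'}\le\frac{q_{ij}}{q_j}\le K',\qquad|X_i|\le K',\qquad\sum_iu_i\le K',\qquad\sum_iu_iX_iX_i^T\succeq\frac{\mathrm{Id}}{K'}.\tag{5}$$

On $(\mathbb R^p)^G$ use $\langle\theta,h\rangle=\sum_jq_j\theta_j^Th_j$, $\|\theta\|_1=\sum_jq_j|\theta_j|$, $\|\theta\|_2^2=\langle\theta,\theta\rangle$ and $\|\theta\|_\infty=\max_j|\theta_j|$. Let $\mathcal H_G=\{\theta:\sum_jq_j\theta_j=0\}$. With $q_{ij}(\theta)=q_{ij}e^{X_i^T\theta_j}/\sum_lq_{il}e^{X_i^T\theta_l}$, define

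$$\Psi(\theta)_j=\sum_iu_iX_i\frac{q_{ij}(\theta)-q_{ij}}{q_j},\qquad(H_G\theta)_j=\sum_iu_i\frac{q_{ij}}{q_j}X_iX_i^T\Big(\theta_j-\sum_lq_{il}\theta_l\Big).$$

Both maps take values in $\mathcal H_G$. Controlling the inverse information in the maximum norm is an idea used for paired comparisons by Simons and Yao (1999). We need a weighted, coordinatewise version.

**Lemma 3.** *Under (5), the following hold with constants depending only on $K'$.*

*(a) $H_G$ is invertible on $\mathcal H_G$, and $|(H_G^{-1}h)_j|\le C_1(|h_j|+\|h\|_1)$.*

*(b) If $\|\theta\|_\infty\le1$, then $|\{\Psi(\theta)-H_G\theta\}_j|\le C(|\theta_j|^2+\|\theta\|_2^2)$.*

*(c) There is $c_1>0$ such that, if $\theta\in\mathcal H_G$ and $h=\Psi(\theta)$ satisfies $\|h\|_\infty\le c_1$, then $|\theta_j|\le2C_1(|h_j|+\|h\|_1)\le1$ for all $j$.*

**Proof.** (a) The operator is self-adjoint, and for $\theta\in\mathcal H_G$,

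$$\langle\theta,H_G\theta\rangle=\sum_iu_i\operatorname{Var}_{j\sim q_i}(X_i^T\theta_j)\ge\frac1{K'}\sum_iu_i\operatorname{Var}_{j\sim q}(X_i^T\theta_j)\ge\frac{\|\theta\|_2^2}{K'^2}.$$

So $\theta=H_G^{-1}h$ exists and $\|\theta\|_2\le C\|h\|_2$. Since $\sum_iu_i(q_{ij}/q_j)X_iX_i^T\succeq K'^{-2}\mathrm{Id}$, the $j$th equation gives

$$|\theta_j|\le C(|h_j|+\|\theta\|_1).\tag{6}$$

As $\|\theta\|_1\le\|\theta\|_2\le C\|h\|_\infty$, we obtain $\|H_G^{-1}h\|_\infty\le C\|h\|_\infty$ for all $h\in\mathcal H_G$.

Now let $d\in\mathcal H_G$ be $(\theta_j/|\theta_j|)_j$ minus its $q$-mean, with $0/0=0$. Then $\|d\|_\infty\le2$, and $\|\theta\|_1=\langle\theta,d\rangle=\langle h,H_G^{-1}d\rangle\le C\|h\|_1$. Substituting in (6) proves (a).

(b) Put $t_j=X_i^T\theta_j$, so that $|t_j|\le K'$. Expanding numerator and denominator gives

$$q_{ij}(\theta)/q_{ij}=1+t_j-\sum_lq_{il}t_l+O\Big(t_j^2+\sum_lq_{il}t_l^2\Big).$$

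The claim follows from (5).

(c) Put $F_j=|h_j|+\|h\|_1$. Then $F_j\le2c_1$ and $\sum_lq_lF_l\le2F_j$. Take $c_1\le1/(4C_1)$, and consider the compact convex set of $\vartheta\in\mathcal H_G$ with $|\vartheta_j|\le2C_1F_j$ for all $j$. On this set, (b) gives $|\{\Psi(\vartheta)-H_G\vartheta\}_j|\le Cc_1F_j$. By (a), for small $c_1$ the continuous map

$$\vartheta\mapsto H_G^{-1}\{h-\Psi(\vartheta)+H_G\vartheta\}$$

sends the set into itself. Brouwer's theorem gives a point of the set with $\Psi(\vartheta)=h$.

Up to an additive constant, $\Psi$ is the gradient of $\sum_iu_i\log\sum_lq_{il}e^{X_i^T\theta_l}$ for our inner product. This function is strictly convex on $\mathcal H_G$, because $\{X_i:u_i>0\}$ spans $\mathbb R^p$. Hence $\Psi$ is injective there, and $\theta=\vartheta$. ∎

### 7.3 Linearization

By Assumption 2, $(X_i-X_{i'})^T(\beta^l-\beta^j)$ is bounded, since the intercepts cancel. Thus $p_{ij}/p_{i'j}\le C$. As $\pi_j=\sum_iw_ip_{ij}$, we get $c\le r_{ij}\le C$. In particular Lemma 3(a) applies to $H$.

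Put $\hat w_i=N_i/M$ and $s_j=\sum_is_{ij}$, and define

$$A_{jl}=\sum_i(\hat w_i-w_i)r_{ij}r_{il}X_iX_i^T,\qquad\xi_j=|s_j|^2+\sum_l\pi_l|A_{jl}|^2+\frac1{\mu_j},\qquad\bar\xi=\sum_j\pi_j\xi_j.$$

Note that $\bar\xi\ge J/M$. By Cauchy–Schwarz, $\operatorname{Var}N_i\le\sum_j\operatorname{Var}(Y_{ij})/\pi_j$, so $\sum_i\operatorname{Var}\hat w_i\le\bar v$. Independence of the rows and Lemma 3(a) now give, respectively,

$$\mathbb E\xi_j\le C(v_j+\bar v),\qquad|L_j|^2\le C(\xi_j+\bar\xi).\tag{7}$$

Let $\mathcal D=\{i:N_i\ge M/(Kn)\}$. Call a set of the form $\{i:X_i^Tb>0\}$ a half-space, and put

$$\Xi=\max_{\text{half-spaces }\mathcal I}\big(|\mathcal I|-2K|\mathcal I\cap\mathcal D|\big)\ge0,\qquad\hat\kappa=\min\{J,\ n\bar\xi+\Xi\}.$$

By Sauer's lemma there are at most $(n+1)^p$ half-spaces. Assumption 3 and Chernoff's bound give $\Pr(2K|\mathcal I\cap\mathcal D|<|\mathcal I|)\le e^{-|\mathcal I|/(8K)}$. Hence $\Pr(\Xi>t)\le(n+1)^pe^{-t/(8K)}$, so $\mathbb E\Xi\le C\log n$ and

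$$\mathbb E\hat\kappa\le C\kappa.\tag{8}$$

This is the only use of Assumption 3. The next lemma is deterministic.

**Lemma 4.** *There is $\alpha\in\mathbb R^p$, depending on the data but not on $j$, such that $\theta_j=\hat\beta^j-\beta^j-\alpha$ satisfies*

$$|\theta_j-L_j|\le C(\xi_j+\bar\xi)\qquad\text{whenever }\xi_j+\bar\xi\le c\text{ and }\hat\kappa\le c\mu_j.$$

**Proof.** We may assume $\bar\xi\le c$. The matrix $\sum_i(\hat w_i-w_i)X_iX_i^T$ equals $\sum_{j,l}\pi_j\pi_lA_{jl}$, so its norm is at most $\bar\xi^{1/2}$. For small $c$ this gives $\sum_i\hat w_i\le2$ and $\sum_i\hat w_iX_iX_i^T\succeq\mathrm{Id}/(2K)$. Lemmas 1 and 2 therefore apply.

*Step 1: removing badly behaved categories.* Put $\eta_j=\xi_j+a_{+j}/\mu_j$. By Lemma 1, $\sum_j\pi_j\eta_j\le(1+p)\bar\xi$. For $\epsilon\in(0,1)$ to be chosen, let

$$G=\{j:\eta_j\le\epsilon\},\qquad d=\bar\xi/\epsilon.$$

Until $\epsilon$ is fixed, the constants $C$ do not depend on it. Markov's inequality gives $\pi(G^c)\le Cd$, and hence $p_i(G^c)\le Cd$ for all $i$.

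The intercept coordinate of (2) shows that $\sum_i\tilde N_i\hat p_{ij}\le\mu_j(C+|s_j|+\eta_j)$. For $j\notin G$ this is at most $C\mu_j\eta_j/\epsilon$. Therefore

$$\sum_i\tilde N_i\hat p_i(G^c)\le CMd.\tag{9}$$

Set $u_i=\tilde N_i\hat p_i(G)/M$, and for $j\in G$ set $q_j=\pi_j/\pi(G)$ and $q_{ij}=p_{ij}/p_i(G)$. By (9) and Lemma 1, $\sum_i|u_i-\hat w_i|\le Cd$. So for small $d$, condition (5) holds with $K'$ depending only on $(p,K)$.

*Step 2: locating the estimator on $G$.* Choose $\alpha$ so that $\theta_G=(\theta_j)_{j\in G}$ lies in $\mathcal H_G$. For $j\in G$ we have the exact identity $\tilde N_i\hat p_{ij}=Mu_iq_{ij}(\theta_G)$. Equation (2) becomes

$$\Psi(\theta_G)_j=\pi(G)\Big[s_j+\sum_ir_{ij}X_i\Big\{\hat w_i-\frac{u_i}{p_i(G)}\Big\}+\sum_i\frac{X_ia_{ij}}{2\mu_j}\Big]=s_j+O(\eta_j+d).\tag{10}$$

Thus $\|\Psi(\theta_G)\|_\infty\le C(\sqrt\epsilon+d)$. Fix $\epsilon$, and then $c$, small enough that this is at most $c_1$. From now on $d=O(\bar\xi)$. Lemma 3(c) and (10) give

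$$|\theta_j|\le1,\qquad|\theta_j|^2\le C(\eta_j+\bar\xi)\qquad(j\in G).\tag{11}$$

The dependence of $G$ and $u_i$ on $\hat\beta$ causes no difficulty, because Lemma 3 is deterministic.

*Step 3: expansion on $G$.* Let $\theta^\circ_j=\theta_j1\{j\in G\}$. Then $\theta^\circ\in\mathcal H$ and $\sum_j\pi_j|\theta_j^\circ|^2\le C\bar\xi$. For $j\in G$, Lemma 3(b), (10) and (11) give $(H_G\theta_G)_j=s_j+O(\eta_j+\bar\xi)$. The estimates of Step 1 and $\|\theta_G\|_\infty\le1$ also give

$$(H_G\theta_G)_j=(H\theta^\circ)_j+\sum_l\pi_lA_{jl}(\theta_j^\circ-\theta_l^\circ)+O(\bar\xi).$$

By Cauchy–Schwarz and (11), the middle term is $O(\eta_j+\bar\xi)$. So $|(H\theta^\circ)_j-s_j|\le C(\eta_j+\bar\xi)$ on $G$. The same bound holds off $G$, where the left side is at most $C+|s_j|$ and $\eta_j>\epsilon$. Applying Lemma 3(a) to $H$ yields

$$|\theta_j-L_j|\le C(\eta_j+\bar\xi)\qquad(j\in G).\tag{12}$$

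*Step 4: pseudocounts on $G$.* Apply Lemma 2 with $q$ extended by zero. By (11), $\hat p_{il}/\hat p_i(G)$ lies between $cq_l$ and $Cq_l$ for $l\in G$. Hence, for every $j$,

$$\rho_{ij}\le C\frac{\hat p_{ij}}{\hat p_i(G)},\qquad c\,\pi_je^{X_i^T\theta_j}\le\frac{\hat p_{ij}}{\hat p_i(G)}=\frac{p_{ij}e^{X_i^T\theta_j}}{\sum_{l\in G}p_{il}e^{X_i^T\theta_l}}\le C\pi_je^{X_i^T\theta_j}.\tag{13}$$

For $j\in G$ this gives $\rho_{ij}\le C\pi_j$, so $a_{+j}\le p+C\pi_jJ$. Therefore $\eta_j\le\xi_j+p/\mu_j+CJ/M\le C(\xi_j+\bar\xi)$, and (12) is the claimed bound for $j\in G$.

*Step 5: membership of $G$.* Let $j\notin G$ and put $t_i=1\wedge(\pi_je^{X_i^T\theta_j})$. Lemma 2 and (13) give $a_{+j}\le p+C\sum_it_i$. Since $j\in G^c$, (13) also gives

$$t_i\le t_i\hat p_i(G)+\hat p_i(G^c)\le C\hat p_{ij}+\hat p_i(G^c)\le C\hat p_i(G^c).$$

For $0<y<1$ the set $\{i:t_i>y\}$ is a half-space, because $X_i$ contains an intercept. Integrating over $y$ and using (9),

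$$\sum_it_i\le\Xi+2K\sum_{i\in\mathcal D}t_i\le\Xi+\frac{Cn}M\sum_iN_i\hat p_i(G^c)\le\Xi+Cn\bar\xi.$$

Also $a_{+j}\le pJ$. Hence $\epsilon<\eta_j\le(1+p)\xi_j+C\hat\kappa/\mu_j$. After decreasing $c$, this is impossible when $\xi_j\le c$ and $\hat\kappa\le c\mu_j$. Every such $j$ therefore lies in $G$. ∎

**Proof of Theorem 1.** Combine Lemma 4 with (7), (8) and Markov's inequality. Without Assumption 3, use $\hat\kappa\le J$ in place of (8). ∎

### 7.4 Centering and normal approximation

**Lemma 5.** *For $t,y\in\mathbb R^J$, put $D=\sum_l\nu_l\{y_l^2+(1\wedge|t_l-y_l|)\}$. If $D\le c$, then $|g(\beta_k+t)-g(\beta_k)-\sum_l\omega_ly_l|\le CD$.*

**Proof.** The difference $g(\beta_k+t)-g(\beta_k)$ is the root of the decreasing function $F(x)=\sum_l\nu_l\psi(\gamma_l+t_l-x)$. Since $|\gamma_l|\le K$, we have $A:=\sum_l\nu_l\psi'(\gamma_l)\ge\psi'(K)>0$ and $\omega_l\le C\nu_l$. Put $\bar y=\sum_l\omega_ly_l$, so that $\bar y^2\le CD$.

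Because $\psi$ is bounded and Lipschitz, replacing $t$ by $y$ changes $F$ by $O(D)$. Because $\psi''$ is bounded, Taylor's theorem then gives $F(x)=A(\bar y-x)+O(D+x^2)$. If $C'$ is large and $C'^2D\le1$, it follows that $F(\bar y-C'D)\ge0\ge F(\bar y+C'D)$. ∎

We use Theorem 2.1 of Chen and Shao (2007). Let $T=\sum_i\zeta_i$ have variance one, where $\zeta_i$ is a centered function of the $i$th of $n$ independent observations. Let $\Delta$ be any function of the observations, and let $\Delta_i$ be a function of all but the $i$th. Then, with $\Lambda=\sum_i\mathbb E\zeta_i^2(1\wedge|\zeta_i|)$,

$$\sup_t|\Pr(T+\Delta\le t)-\Phi(t)|\le6.1\Lambda+\mathbb E|T\Delta|+\sum_i\mathbb E|\zeta_i(\Delta-\Delta_i)|.\tag{14}$$

Applying such an inequality to a quadratic bound on the remainder follows Pinelis and Molzon (2016). The version below needs only second moments.

**Lemma 6.** *In this setting, let $V=\sum_iV_i$, where $V_i$ is a centered, square integrable, vector-valued function of the $i$th observation. For either sign and an absolute constant $C$,*

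$$\sup_t|\Pr(T\pm|V|^2\le t)-\Phi(t)|\le C(\Lambda+\mathbb E|V|^2).$$

**Proof.** We may assume $\Lambda\le1/4$. Replace $\zeta_i$ by $\zeta_i1\{|\zeta_i|\le1\}$. The sum changes with probability at most $\Lambda$. The new sum has mean at most $\Lambda$ in absolute value and variance in $[1-2\Lambda,1]$. Centering and rescaling cost $C\Lambda$ in Kolmogorov distance and change $\mathbb E|V|^2$ by a bounded factor. So we may assume $|\zeta_i|\le3$ and $\sum_i\mathbb E|\zeta_i|^3\le C\Lambda$.

By independence and Cauchy–Schwarz,

$$\mathbb ET^2|V|^2=\sum_i\mathbb E\zeta_i^2|V_i|^2+\sum_{i\ne i'}\big\{\mathbb E\zeta_i^2\,\mathbb E|V_{i'}|^2+2(\mathbb E\zeta_iV_i)^T(\mathbb E\zeta_{i'}V_{i'})\big\}\le12\,\mathbb E|V|^2.$$

Hence $\mathbb E(|T||V|^2)\le4\,\mathbb E|V|^2$. With $\Delta=\pm|V|^2$ and $\Delta_i=\pm|V-V_i|^2$, the last term of (14) is at most

$$3\sum_i\mathbb E|V_i|^2+2\sum_i\mathbb E(|\zeta_i||V_i|)\,\mathbb E|V-V_i|\le5\,\mathbb E|V|^2.\qquad∎$$

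**Proof of Theorem 2.** Put $T_j=\sum_i\zeta_{ij}$ and

$$\Delta=\xi_j+\bar\xi+\sum_{l\in\mathcal S}\nu_l\xi_l+\nu(\mathcal S^c).$$

By (7), $\mathbb E\Delta\le CR$ and $\sigma_j^2\le CR$. We may assume $R\le\sigma_j$, since (3) is otherwise trivial. Then $\sigma_j\le C$, so $R\le CR/\sigma_j$.

Suppose $\hat\kappa\le c\min_{l\in\mathcal S}\mu_l$. Then $1\wedge|\theta_l-L_l|\le C(\xi_l+\bar\xi)$ for all $l\in\mathcal S$. This follows from Lemma 4 when $\xi_l+\bar\xi\le c$, and is trivial otherwise. Apply Lemma 5 with $t_l=[\theta_l]_k$ and $y_l=[L_l]_k1\{l\in\mathcal S\}$. By (7), $D\le C\Delta$. The shift $\alpha$ cancels from $\hat\gamma_j$, so

$$|\hat\gamma_j-\gamma_j-T_j|\le C\Delta\qquad\text{on }\Big\{\Delta\le c,\ \hat\kappa\le c\min_{l\in\mathcal S}\mu_l\Big\}.\tag{15}$$

By (8) and Markov's inequality, this event fails with probability at most $C(R+\kappa/\min_{l\in\mathcal S}\mu_l)$.

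Every $s_l$ and $A_{ll'}$ is a sum of centered functions of the individual rows. Stacking them with suitable deterministic weights gives $\Delta=\Delta_0+|V|^2$, with $V$ as in Lemma 6 and $\Delta_0\ge0$ deterministic. On the event in (15), $(\hat\gamma_j-\gamma_j)/\sigma_j$ lies between the two variables $\{T_j\pm C(\Delta_0+|V|^2)\}/\sigma_j$. By Lemma 6 and the Lipschitz continuity of $\Phi$, each is within $C(\Lambda+R/\sigma_j)$ of the standard normal in Kolmogorov distance. This proves (3). ∎

**Proof of Corollary 1.** Since $\mu_{il}/\mu_l=w_ir_{il}\le C/n$, condition (4) gives $v_l\le C(1/n+1/\mu_l)$. This bound also yields Examples 1 and 2. We may assume $\mu_{\min}\ge\sqrt n$. Then $R/\sigma_j\le C(n^{-1/2}+\sqrt n/\mu_{\min})$ and $\kappa\le C\sqrt n$, which proves the first claim.

By Lemma 3(a),

$$|\zeta_{ij}|\le CB_{ij},\qquad B_{ij}:=\hat w_i+|s_{ij}|+\sum_l(\pi_l+\nu_l)|s_{il}|.\tag{16}$$

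Under the third moment condition, Minkowski's inequality gives $\mathbb EB_{ij}^3\le C/n^3$. Hence $\Lambda\le Cn^{-1/2}$. ∎

### 7.5 Sharpness

**Proof of Theorem 3.** All slopes are zero, $w_i=1/n$, $\operatorname{Var}Y_{il}=2\mu_{il}$ and $\mathbb EN_i^2\le3m_i^2$. So Assumptions 1–3 and (4) hold with a fixed $K$.

Let $S_{xl}$ be the total of category $l$ in group $x\in\{0,1\}$, and put $D_l=S_{1l}/\mathbb ES_{1l}-S_{0l}/\mathbb ES_{0l}$. Solving $HL=\sum_is^{(i)}$ within each group shows that $[L_l]_1-D_l$ does not depend on $l$. Hence $T_1=D_1-J^{-1}\sum_lD_l$. We have $\operatorname{Var}D_l=9/\mu_l$, so the average has variance $O\{1/(J\lambda)\}=o(1/n)$. The centered summands of $D_1$ satisfy Lindeberg's condition. Therefore $n\sigma_1^2\to9$ and $\Lambda\to0$.

The model consists of two saturated multinomials, with probability vectors $(p_{xl})_l$. Its information determinant is proportional to $\prod_{x,l}p_{xl}$. The unique stationary fit is therefore $\hat p_{xl}\propto S_{xl}+1/2$, and

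$$\hat\gamma_1=t_1-g(t),\qquad t_l=\log\frac{S_{1l}+1/2}{\mathbb ES_{1l}}-\log\frac{S_{0l}+1/2}{\mathbb ES_{0l}}.$$

This holds whenever both group totals are positive, an event whose probability tends to one.

Let $S/2\sim\mathrm{Poisson}(m/2)$ and $U=(S+1/2)/m-1$, with $m\to\infty$. Then $\mathbb EU=1/(2m)$, $\mathbb EU^2=2/m+O(m^{-2})$ and $\mathbb E|U|^3=O(m^{-3/2})$. The event $U<-1/2$ has probability at most $e^{-m/16}$, and on it $|\log(1+U)|\le\log(2m)$. Taylor expansion on the complement gives

$$\mathbb E\log(1+U)=-\frac1{2m}+O(m^{-3/2}),\qquad\mathbb E|\log(1+U)|^3=O(m^{-3/2}).$$

For $l\ge2$ the two group totals have means $\lambda/3$ and $2\lambda/3$. Since $|\psi(x)-x|\le C|x|^3$, we get $\mathbb E\psi(t_l)=-3/(4\lambda)+O(\lambda^{-3/2})$ and $\mathbb Et_l^2=O(1/\lambda)$. The same holds for $l=1$ with $n$ in place of $\lambda$.

Put $F(x)=J^{-1}\sum_l\psi(t_l-x)$. The categories are independent, so $\operatorname{Var}F(0)=o(1/n)$ and

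$$F(0)=-\frac{3+o(1)}{4\lambda}+o_p(n^{-1/2}).$$

Since $1-Cx^2\le\psi'(x)\le1$, we have $F(x)=F(0)-x\{1+O(x^2+J^{-1}\sum_lt_l^2)\}$. Its root therefore satisfies $g(t)=F(0)\{1+o_p(1)\}$. Finally, $\sqrt n\,t_1$ converges in law to $\mathcal N(0,9)$, and

$$\frac{\hat\gamma_1}{\sigma_1}=\frac{\sqrt n\,t_1}3+\frac{\sqrt n}{4\lambda}\{1+o_p(1)\}+o_p(1).$$

Both claims follow. ∎

## 8 SI: Proofs of inference results

**Proof of Theorem 4.** Unconditionally, the rows $\Gamma_iY_i$ satisfy Assumptions 1–3 with the same means and with $eK$ in place of $K$. We have $\operatorname{Var}(\Gamma_iY_{il})=2\operatorname{Var}Y_{il}+\mu_{il}^2$. So for the weighted data, $R^*\le C(R+1/n)$ and $\kappa^*\le C\kappa$.

As $\zeta_{ij}$ is linear in $Y_i$, its weighted version is $\Gamma_i\zeta_{ij}$. Applying (15) to both datasets gives

$$\frac{\hat\gamma_j^*-\hat\gamma_j}{\sigma_j}=\sum_i(\Gamma_i-1)\frac{\zeta_{ij}}{\sigma_j}+o_p(1).$$

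By Markov's inequality, the remainder is also negligible conditionally on $Y$, in probability. Lindeberg's condition implies $\sum_i\zeta_{ij}^2/\sigma_j^2\to1$ and $\max_i|\zeta_{ij}|/\sigma_j\to0$ in probability. By the classical Berry–Esseen theorem, the conditional distribution function of the sum converges uniformly to $\Phi$, in probability. Theorem 2 completes the proof. ∎

For Theorem 5 we use three published facts. Let $Z\in\mathbb R^d$ be centered Gaussian with unit variances, where $d\ge2$.

* **(G1)** Suppose $Z$ has the covariance of $n^{-1/2}\sum_iU_i$, where the $U_i$ are independent and centered and their coordinates have uniformly bounded sub-exponential norms. Then the maxima of the two vectors are within $O[\{\log^5(nd)/n\}^{1/4}]$ in Kolmogorov distance (Chernozhukov et al., 2022, Theorem 2.1).
* **(G2)** Suppose the covariance of another centered Gaussian vector differs from that of $Z$ by at most $\varepsilon$ in each entry. Then their maxima are within $O[\varepsilon^{1/3}\{1\vee\log(d/\varepsilon)\}^{2/3}]$ in Kolmogorov distance (Chernozhukov et al., 2015, Theorem 2).
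* **(G3)** The maximum of $Z$ falls in any given interval of length $\varepsilon$ with probability $O(\varepsilon\sqrt{\log d})$ (Chernozhukov et al., 2015, Theorem 3).

**Proof of Theorem 5.** Put $\delta=\sqrt{\ell/n}$. All $O_p$ terms below are uniform over samples and categories.

(a) By Assumption 4 and the triangle inequality, $\hat w_i$, $|s_{ij}|$ and $B_{ij}$ have sub-exponential norms at most $C/n$. Assumption 3 holds by Paley–Zygmund, and $\bar v\le C/n$. Bernstein's inequality and a union bound show that $|s_j|$ and $|A_{jl}|$ are $O_p(\delta)$. So $\max_j\xi_j=O_p(\delta^2)$. By (8), $\hat\kappa/\mu_{\min}=o_p(1)$. Lemmas 4 and 5 therefore apply to all categories at once, with probability tending to one, and give

$$\theta_j=O_p(\delta),\qquad T_j=O_p(\delta),\qquad\hat\gamma_j-\gamma_j-T_j=O_p(\delta^2).\tag{17}$$

(b) Define $\hat H$, $\hat s_{il}$ and $\hat\zeta_{ij}$ by replacing $(w_i,p_{il},\omega_l)$ with $(\hat w_i,\hat p_{il},\hat\omega_l)$, where $\hat\omega=\nabla g(\hat\beta_k)$. Leave the normalizations $\pi_l$ and $\mu_l$ unchanged. They cancel from $\hat\zeta_{ij}$, and $\hat\Sigma_{jj'}=\sum_i\hat\zeta_{ij}\hat\zeta_{ij'}$.

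Say that an operator $P$ on $\mathcal H$ has size at most $a$ if $|(Ph)_j|\le a(|h_j|+\sum_l\pi_l|h_l|)$ for all $h$ and $j$. Sizes are submultiplicative up to a factor of 3. By (17), $\hat p_{il}/p_{il}=1+O_p(\delta)$. Together with $A_{jl}=O_p(\delta)$, this shows that $\hat H-H$ has size $O_p(\delta)$. By Lemma 3(a), both inverses have bounded size with probability tending to one. So $\hat H^{-1}-H^{-1}=\hat H^{-1}(H-\hat H)H^{-1}$ has size $O_p(\delta)$.

Also $|\hat s_{il}-s_{il}|\le O_p(\delta)\hat w_i$, and $|\hat\omega_l-\omega_l|\le O_p(\delta)\nu_l$ by part (a). Therefore

$$|\hat\zeta_{ij}-\zeta_{ij}|\le O_p(\delta)B_{ij}.\tag{18}$$

The variables $n^2B_{ij}^2$ and $n^2\zeta_{ij}\zeta_{ij'}$ have tails bounded by $Ce^{-c\sqrt t}$. Truncate them at $C\ell^2$, and apply Bernstein's inequality and a union bound. Their averages over $i$ are then within $O_p(\delta+\ell^3/n)=O_p(\delta)$ of their expectations. With (16) and (18), this gives

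$$n\max_{j,j'}|\hat\Sigma_{jj'}-\operatorname{Cov}(T_j,T_{j'})|=O_p(\delta).\tag{19}$$

By (17) and (19),

$$\max_{j\in\mathcal J}\frac{|\hat\gamma_j-\gamma_j|}{\hat\sigma_j}=\max_{j\in\mathcal J}\frac{|T_j|}{\sigma_j}+O_p(\ell/\sqrt n).$$

Let $F_n$ be the distribution function of the maximum of a centered Gaussian vector with the covariance of $(\pm T_j/\sigma_j)_{j\in\mathcal J}$. It is continuous by (G3). By (G1) and (G3), the distribution function of the left side is uniformly within $o(1)$ of $F_n$.

Since $\delta\ell^2\to0$, (19) and (G2) show that the conditional distribution function defining $\hat c$ is uniformly within $o_p(1)$ of $F_n$. For every small $\varepsilon>0$, $\hat c$ therefore lies between $F_n^{-1}(Q-\varepsilon)$ and $F_n^{-1}(Q+\varepsilon)$ with probability tending to one. The coverage claim follows. ∎
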